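# Optimal Social Learning under Packet Drops and Byzantine Attacks via One-Bit Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some social learning algorithms tolerate packet-dropping links, and others tolerate Byzantine agents. We determine how fast any algorithm can learn when both threats are present. For every directed network, every finite set of hypotheses and every number of Byzantine agents, the optimal error exponent of each agent is given by a max-flow formula. Signals supply Chernoff information, and the capacity of a link is the exponent of its long outages.

The upper bound allows unbounded packets and free acknowledgments. Yet if the two directions of each link are equally reliable, all agents attain it simultaneously with one-bit packets and no acknowledgments. The main tool is a two-way binary erasure code that never delivers a wrong message and fails only if nearly half of all bits are erased. On general directed networks, broadcast packets of a fixed size attain the bound. Packets of $b$ bits attain a fraction $1-2^{-b}$ of it, and this fraction cannot be improved.

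## I. Introduction

In social learning, agents receive streams of private signals and cooperate to identify a hypothesis $\theta^*$ that none of them may be able to identify alone [2]. Mclaughlin, Ding, Erdogmus and Su [1] study this problem under two threats. They give a push-sum algorithm for links that drop packets without notifying the sender, and a separate pairwise algorithm for Byzantine agents. Both exchange real vectors. This leaves a basic question: what is the best possible rate of learning under these threats, and how much communication does it need? We measure the rate by the exponent of the error probability.

On link failures, [1] assumes that every link works at least once in every $B$ rounds. Random drops satisfy no such bound, and rare long outages then affect the exponent. Bajović et al. [3] analyze this effect for running consensus. Optimal exponents over noisy links were studied for a single relay by Huleihel et al. [4] and by Jog and Loh [5]. Ling and Scarlett introduced a unary block code for that problem [6] and settled it for binary-input channels [8]. They also obtained max-flow bounds for one informed source and one destination, which are tight for one bit over symmetric channels [7]. We use their code and their flow viewpoint. In our problem the evidence is scattered, every agent is a destination, and relays may lie.

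On adversarial attacks, Su and Vaidya [9] and Mitra et al. [10] give sufficient conditions for learning. Mallick and Chebolu [11] characterize the testing exponent under authenticated Byzantine communication by comparing pairs of fault sets. We use the same kind of comparison, which goes back to Dolev [12]. To our knowledge, the optimal exponent under both threats was not known, even for unbounded packets.

**Contributions.**

- We construct a two-way binary erasure code with optimal resilience whose output is never wrong (Theorem 1).
- We give a linear "consensus + innovation" rule, with weights taken from a maximum flow, that tolerates both threats (Theorems 2 and 3).
- We prove a matching upper bound for all algorithms (Theorem 4). On reciprocal networks, one bit per packet is therefore exactly as good as unbounded packets with acknowledgments (Corollary 1).

## II. System and Threat Models

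### A. System Model

The network is a directed graph $G(\mathcal V,\mathcal E)$ with $N$ agents. A parameter server, as in [1], is an agent with uninformative signals. In each round, an agent observes a signal, sends a packet on each outgoing link, and receives the packets that were not dropped. An algorithm *broadcasts* if each agent sends the same packet on all its outgoing links. The graph, the signal distributions and the link statistics are known when the algorithm is designed.

### B. Threat Model

*Packet-dropping failures.* The sender is not told whether a packet was dropped. The drop processes of different links are independent of each other, of the signals and of the agents' coins.

**Assumption 1.** Each link $e$ has an *outage exponent* $c_e\in[0,\infty]$ in the following sense. Let $O_e(t,d)$ be the event that $e$ drops its packets in all of the rounds $t+1,\dots,t+d$.

1. For each $c'<c_e$ there is $K\ge1$ such that, for all $t$ and $d$,
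$$\mathbb P\big(O_e(t,d)\mid\text{drops of $e$ up to round }t\big)\le Ke^{-c'd}.$$
2. If $c_e<\infty$, then $\inf_t\mathbb P(O_e(t,d))\ge e^{-c_ed-o(d)}$.

Independent drops with probability $p$ have $c_e=\log(1/p)$. The same holds for a stationary two-state Markov link that stays in its dropping state with probability $p$. A link that works once in every $B$ rounds has $c_e=\infty$.

We treat a missing link as one that always drops, with $c_e=0$. The network is *reciprocal* if $c_{uw}=c_{wu}$ for all $u,w$. The two directions still fail independently.

*Byzantine faults.* An adversary controls an unknown set of at most $F$ agents, where $F$ is known. It sees all signals, coins, packets and drops so far, and its agents send arbitrary packets. The other agents are *normal*. A receiver knows which neighbor sent a packet, but there are no transferable signatures. Some agents, such as the server, may be known to be normal. They are then excluded from all the sets $\mathcal A,\mathcal A',X$ below.

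## III. Social Learning Problem

The truth $\theta^*$ lies in a set $\Theta$ of $m\ge2$ hypotheses. Agent $i$ observes signals with density $\ell_i(\cdot\mid\theta^*)$, independently across agents and rounds. As in [1], all log-likelihood ratios are bounded by a constant $L$.

After each round $t$, agent $v$ names a hypothesis. Let $P_v(t)$ be its largest error probability over all $\theta^*$ and all attacks in which $v$ is normal.

**Definition 1.** A *test* $T=(v,\theta,\theta',X)$ consists of an agent $v$, two hypotheses $\theta<\theta'$ in a fixed order, and a set $X\subseteq\mathcal V\setminus\{v\}$ with $|X|\le2F$. For $\lambda\in[0,1]$ put
$$\varphi_i(\lambda)=-\log\int\ell_i(\cdot\mid\theta)^{1-\lambda}\,\ell_i(\cdot\mid\theta')^{\lambda}.$$
Given link capacities $\gamma$, the *value* of $T$ is
$$\Lambda_T(\gamma)=\max_{\lambda\in[0,1]}\ \min_{U:\ v\in U\subseteq\mathcal V\setminus X}\Bigg[\sum_{i\in U}\varphi_i(\lambda)+\sum_{u\notin U\cup X,\ w\in U}\gamma_{uw}\Bigg].\tag{1}$$
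Let $E_v(\gamma)$ be the smallest value of a test at $v$.

Each $\varphi_i$ is continuous, concave and zero at both endpoints. The inner minimum in (1) is the maximum flow to $v$ in $G-X$ when agent $i$ may inject $\varphi_i(\lambda)$. We will show that $E_v(c)$ is the optimal exponent of $P_v(t)$.

## IV. Message Exchange in the Presence of Packet-dropping Failures

A link must serve many tests at once, so it must carry one of many messages. A large binary code has relative distance at most about $1/2$, so one-way coding wastes half of the outage exponent. We recover this half by using the reverse link, which has its own message to carry.

**Theorem 1.** *For every $M\ge2$ and $\epsilon\in(0,1)$ there is a deterministic protocol of fixed length with the following properties. Alice and Bob hold inputs in $[M]$, and each sends one bit in every slot. For every erasure pattern, each outputs either the other's input or $\bot$. If Bob outputs $\bot$, then the erased fractions $\alpha$ of Alice's bits and $\beta$ of Bob's bits satisfy*
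$$\alpha\ge\tfrac12-\epsilon,\qquad\alpha+\beta\ge1-\epsilon.\tag{2}$$
*The same holds with the roles exchanged.*

**Remark 1.** The bound on $\alpha+\beta$ is optimal, since all of Alice's bits can be erased. Gupta and Zhang [14], improving on [13], attained this resilience with correctness guaranteed within the erasure budget. We also need that the output is never wrong beyond the budget. Otherwise an agent that hears conflicting messages on two links cannot tell which link failed, and the exponents of the links do not add. Using feedback to separate a receiver's candidates appears in [15]. Defining a protocol through what each party knows follows [16].

The protocol runs in *frames*. Fix an integer $h\ge M$. A *cell* is an element of $\{\pm1\}^h$. A *request* is either empty or a tuple $\mathbf r=(\mathbf r_1,\dots,\mathbf r_M)$ of distinct cells. A frame has one slot for each point of a product space with these independent uniform coordinates:

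- a depth $D\in\{0,\dots,h-1\}$;
- a sign $\chi_i(x)$ for each $0\le i<h$ and $x\in[M]$;
- a sign $\rho(\mathbf r)$ for each request $\mathbf r$;
- a cell $\kappa$.

A *word* is a $\pm1$-valued function on this space. It *fits* a received frame if it agrees with every delivered bit. We use three kinds of words:

- the *chain word* $W(a)=\prod_{i=0}^{D}\chi_i(a_i)$ of a sequence $a=(a_0,a_1,\dots)$ in $[M]$;
- the *request word* $\rho(\mathbf r)$;
- the *table word* $P(\kappa)$, where the table $P$ assigns a sign to each cell.

A party with input $x$ starts with the table $P(\kappa)=\kappa_x$. Write $\mathsf Sa=(a_1,a_2,\dots)$.

A party's *view* is its input together with everything it has received. Once the first $j$ frames are defined, let $\mathcal K_j$ be the bipartite graph that joins a view of Alice to a view of Bob if they occur together after $j$ frames of some execution. A view is:

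- *sure* if all its neighbors have the same input;
- *waiting* if it is not sure but all its neighbors are sure;
- *open* otherwise.

Every open view has an open neighbor. For an open view $\sigma$, let $a(\sigma)$ be the lexicographically smallest sequence of inputs along an infinite walk from $\sigma$ through open views. Walks may backtrack, and the minimum exists because $\mathcal K_j$ is finite.

> **Algorithm 1: Two-way exchange.** After frame $j\ge0$, a party with input $x$ and view $\sigma$ chooses its next word as follows. Ties are broken by a fixed rule.
>
> 1. *If $\sigma$ is open,* send $W(a(\sigma))$.
> 2. *If $\sigma$ is waiting,* send a request word. The first two requests are empty. After that, call a cell *heard* if a slot with that value of $\kappa$ was delivered in frame $j$. Request $M$ heard cells that were not in the previous request. If there are too few, send the empty request.
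> 3. *If $\sigma$ is sure:*
>    - If a chain word $W(a')$ fits frame $j$ and no request word does, send $-W(\mathsf Sa')$.
>    - If exactly one request word $\rho(\mathbf r)$ fits, $\mathbf r$ is nonempty, and no chain word fits, flip the table at cell $\mathbf r_x$ and send the table word.
>    - Otherwise send the table word.
>
> After $J$ frames, a sure party outputs the common input of its neighbors. Any other party outputs $\bot$.

An open party's word describes a word that the other party might be sending. A sure party answers with the complement, so keeping both possibilities alive requires erasing almost the whole frame. The described word contains a description of its own. The random depth ends this recursion at a cost of $1/(2h)$. The proof of Theorem 1 is in Appendix A.

## V. Non-Bayesian Learning: Packet-dropping Links

We now describe how to run a test $T=(v,\theta,\theta',X)$ with $\Lambda_T(\gamma)>0$. Let $\lambda$ attain the maximum in (1). The cut $U=\mathcal V\setminus X$ shows that $0<\lambda<1$. A test of value zero returns an arbitrary verdict.

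Time is divided into blocks of $k$ rounds. In each block, an agent sends at most one *opinion* $z\in\{0,1/Q,\dots,1\}$ per test, and the receiver forms an estimate $\hat z$. There are three modes of transmission.

| Mode | Packet | Capacity $\gamma_{uw}$ |
|---|---|---|
| Exchange | one bit per link | $\min\{c_{uw},(c_{uw}+c_{wu})/2\}$ |
| Unary | one broadcast bit per test | $c_{uw}$ |
| Block code | $b$ broadcast bits | $(1-2^{-b})\,c_{uw}$ |

*Exchange.* An agent's opinions for all tests form one message in a set $[M]$. Each pair of neighbors runs Algorithm 1 on its two messages. If the protocol has $n$ slots, each slot is repeated for $k/n$ rounds. The receiver sets $\hat z=z$ on success and $\hat z=1-\lambda$ on $\bot$.

*Unary* [6]. The sender transmits $kz$ ones followed by zeros. The values consistent with the delivered bits range from some $z^-$ to some $z^+$. The receiver sets $\hat z=\lambda z^-+(1-\lambda)z^+$.

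*Block code.* There is one slot for each function $\psi:[M]\to\{0,1\}^b$, in which message $x$ is sent as $\psi(x)$. Slots are repeated as above. The receiver sets $\hat z=z$ if only one message fits, and $\hat z=1-\lambda$ otherwise.

> **Algorithm 2: Flow-weighted learning.** Agent $v$ keeps a score $S$, initially $0$. The algorithm runs in stages $q=1,2,\dots$. Stage $q$ uses the parameters $k,Q,\gamma^\delta$ of Lemma 1 (Appendix B) with $\delta=1/q$.
>
> 1. Fix an acyclic maximum flow to $v$ in $G-X$, with injections $f_i\le\varphi_i(\lambda)$ and link flows $f_{uw}\le\gamma^\delta_{uw}$. Let $H_w=f_w+\sum_uf_{uw}$. Agents with $H_w=0$ take no part in this test.
> 2. *Innovation.* Let $Y_i(r)$ be the log-likelihood ratio of $\theta'$ to $\theta$ for the signals of agent $i$ in block $r$. If $f_i=0$, let $\xi_i(r)=0$. Otherwise let $\xi_i(r)$ be the point of $[0,1]$ nearest to
> $$(1-\lambda)\Big(1+\frac{\lambda Y_i(r)}{k\varphi_i(\lambda)}\Big).$$
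> 3. *Consensus.* Agent $w$ obtains $z_w(r)$ by rounding
> $$\frac1{H_w}\Big(f_w\xi_w(r)+\sum_uf_{uw}\hat z_{uw}(r)\Big)$$
> to a multiple of $1/Q$. The $j$th agent in a topological order of the flow sends this opinion in block $r+j$.
> 4. On computing $z_v(r)$, agent $v$ adds $kH_v\big(z_v(r)-(1-\lambda)\big)$ to $S$. Its *verdict* is $\theta'$ if $S\ge0$, and $\theta$ otherwise.
>
> Opinions still in transit at the end of a stage are discarded.

**Theorem 2.** *Suppose Assumption 1 holds, and run any family of tests in parallel in one of the three modes, with sufficiently long stages. Let $T=(v,\theta,\theta',X)$ be one of these tests. If $\theta^*\in\{\theta,\theta'\}$ and $X$ contains all Byzantine agents, then the verdict of $T$ after round $t$ is wrong with probability at most*
$$\exp\big(-t\Lambda_T(\gamma)+o(t)\big),$$
*uniformly over attacks.*

The proof is in Appendix B. Because the rule is linear, an error on a link reaches $v$ multiplied by the flow on that link. The capacity constraint makes the outage behind that error correspondingly unlikely.

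**Remark 2.** Under independent drops, which lie outside the assumptions of [1], the push-sum learner of [1] can have exponent zero. On a fixed graph, consider an agent that is not a representative and whose signals distinguish $\theta$ from $\theta^*$. Its accumulated log-likelihood ratio is at most $NLt$ in absolute value. In each round in which it hears nothing, this quantity is divided by at least $4$ before the new signal is added. So $O(\log t)$ such rounds with misleading signals make it prefer $\theta$. This event has probability at least $t^{-O(1)}$.

## VI. Non-Bayesian Learning: Byzantine Resilience

A *candidate* at $v$ is a pair $(\theta,\mathcal A)$ with $\theta\in\Theta$, $v\notin\mathcal A$ and $|\mathcal A|\le F$.

> **Algorithm 3: Byzantine-resilient learning.** Run Algorithm 2 for all tests. A candidate $(\theta,\mathcal A)$ *wins* at $v$ if, for every candidate $(\theta',\mathcal A')$ with $\theta'\ne\theta$, the test at $v$ between $\theta$ and $\theta'$ with $X=\mathcal A\cup\mathcal A'$ has verdict $\theta$. Agent $v$ names the hypothesis of a winner, or any hypothesis if there is none.

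**Theorem 3.** *Suppose Assumption 1 holds, and let $\gamma$ be the capacities of the chosen mode. Under Algorithm 3, every agent $v$ satisfies*
$$\liminf_{t\to\infty}-\frac1t\log P_v(t)\ge E_v(\gamma).$$

**Theorem 4.** *Suppose Assumption 1 holds. Under every algorithm, even a randomized one with unbounded packets and free acknowledgments, every agent $v$ satisfies*
$$\limsup_{t\to\infty}-\frac1t\log P_v(t)\le E_v(c).$$

Both proofs are in Appendix C. The table of modes, together with $E_v(\eta c)\ge\eta E_v(c)$ for $0<\eta\le1$, now gives our main result.

**Corollary 1.** *For all $m$ and $F$, the optimal error exponent of agent $v$ is $E_v(c)$. Moreover:*

1. *On a reciprocal network, all agents attain it simultaneously with one-bit packets.*
2. *On every directed network, all agents attain it simultaneously with broadcast packets of a fixed size. If $m=2$ and $F=0$, any one chosen agent needs only one test, so it attains its optimum with one-bit broadcasts.*
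3. *On every directed network, $b$-bit broadcasts give every agent at least $(1-2^{-b})E_v(c)$.*

**Remark 3.** Suppose $N_0>2F$ identical agents with two hypotheses and Chernoff information $C$ each have a single link to a server, with outage exponent $c$. The server's optimal exponent is $(N_0-2F)\min\{C,c\}$.

In general, $E_v(c)>0$ exactly when, for each pair of hypotheses and after deleting any $2F$ or fewer other agents, some agent that distinguishes the pair can still reach $v$ over links with $c_e>0$.

**Remark 4.** Reciprocity cannot be omitted in part 1, and the factor in part 3 is optimal. Take $F=0$ and a single link $u\to v$ with independent drops. Let $v$ be uninformed, and let $u$ have Chernoff information at least $c$ for every pair of hypotheses. Then $E_v(c)=c$.

Now reveal $\theta^*$ to $u$ and fix all coins. By Plotkin's averaging bound, two of the $m$ possible packet sequences differ in at most $(1-2^{-b})\frac m{m-1}t$ rounds. If those packets are dropped, $v$ cannot separate the two hypotheses. So the exponent with $b$-bit packets is at most $(1-2^{-b})\frac m{m-1}c$.

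**Remark 5.** These results concern exponents, not computational cost. The number of tests is exponential in $F$, and Algorithm 1 is extremely long. A single test in unary mode, by contrast, needs only a weighted average per block. The exact one-bit exponent of a general nonreciprocal network remains open. Corollary 1 determines it within a factor of two.

## References

[1] C. Mclaughlin, M. Ding, D. Erdogmus and L. Su. Network fault-tolerant and Byzantine-resilient social learning via collaborative hierarchical non-Bayesian learning. arXiv:2307.14952, 2023.

[2] A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi. Non-Bayesian social learning. *Games Econ. Behav.*, 2012.

[3] D. Bajović, D. Jakovetić, J. Xavier, B. Sinopoli and J. M. F. Moura. Distributed detection via Gaussian running consensus: large deviations asymptotic analysis. *IEEE Trans. Signal Process.*, 2011.

[4] W. Huleihel, Y. Polyanskiy and O. Shayevitz. Relaying one bit across a tandem of binary-symmetric channels. *ISIT*, 2019.

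[5] V. Jog and P.-L. Loh. Teaching and learning in uncertainty. *IEEE Trans. Inf. Theory*, 2021.

[6] Y. H. Ling and J. Scarlett. Optimal rates of teaching and learning under uncertainty. *IEEE Trans. Inf. Theory*, 2021.

[7] Y. H. Ling and J. Scarlett. Maxflow-based bounds for low-rate information propagation over noisy networks. *IEEE Trans. Inf. Theory*, 2024.

[8] Y. H. Ling and J. Scarlett. Optimal 1-bit error exponent for 2-hop relaying with binary-input channels. *IEEE Trans. Inf. Theory*, 2024.

[9] L. Su and N. H. Vaidya. Defending non-Bayesian learning against adversarial attacks. *Distributed Computing*, 2019.

[10] A. Mitra, J. A. Richards and S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: improved learning rate and Byzantine-resilience. arXiv:1907.03588, 2019.

[11] A. Mallick and I. Chebolu. What information survives authenticated Byzantine communication? arXiv:2611.30473, 2026.

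[12] D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 1982.

[13] K. Efremenko, R. Gelles and B. Haeupler. Maximal noise in interactive communication over erasure channels and channels with feedback. *IEEE Trans. Inf. Theory*, 2016.

[14] M. Gupta and R. Y. Zhang. The optimal error resilience of interactive communication over binary channels. *STOC*, 2022.

[15] M. Gupta, Y. T. Kalai and R. Y. Zhang. Interactive error correcting codes over binary erasure channels resilient to $>1/2$ adversarial corruption. *STOC*, 2022.

[16] R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.

## Appendix A. Message Exchange

### Proof of Theorem 1

The two actual views are adjacent in $\mathcal K_J$, so an output is never wrong. By symmetry, it remains to prove (2) when Bob outputs $\bot$.

**Distances.** Let $\mathrm d$ be the fraction of slots in which two words differ. If two words fit the same frame, at least a fraction $\mathrm d$ of that frame was erased.

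Suppose $a$ and $a'$ first differ at index $i$. Then $W(a)W(a')$ equals $1$ when $D<i$ and is a uniform sign otherwise. Hence
$$\mathrm d\big(W(a),W(a')\big)=\frac{(h-i)_+}{2h}\le\frac12.\tag{3}$$
It follows that
$$\mathrm d\big(W(\mathsf Sa),W(\mathsf Sa')\big)\le\mathrm d\big(W(a),W(a')\big)+\frac1{2h}.\tag{4}$$
A chain word is at distance exactly $1/2$ from every request word and every table word. By (3), it is at distance at least $1/2$ from every negated chain word. Distinct request words are at distance $1/2$.

**Monotonicity.** Deleting the last frame maps edges of $\mathcal K_{j+1}$ to edges of $\mathcal K_j$. So a sure party stays sure, and a waiting party stays waiting or becomes sure. Consequently, truncation maps walks through open views to walks through open views with the same inputs.

Thus, while a party is open, its sequence $a(\sigma)$ is lexicographically nondecreasing in time. Its first $h+1$ terms change at most $M^{h+1}$ times. Also, by definition,
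$$\mathsf Sa(\sigma)=\min\{a(\sigma'):\sigma'\text{ is an open neighbor of }\sigma\}.\tag{5}$$

Since Bob outputs $\bot$, he is never sure. Let $\alpha_j$ and $\beta_j$ be the erased fractions in frame $j$. According to the state after frame $j$, the indices $1,\dots,J$ split into three consecutive intervals, any of which may be empty.

**Interval 1: both parties are open.** Both were also open before frame $j$. So in frame $j$, Alice sent a chain word whose sequence begins with her input.

Bob's view after frame $j$ has a neighbor with a different input. The word that this neighbor sent in frame $j$ fits what Bob received. It is a chain word with a different first term, a negated chain word, a request word or a table word. In every case its distance from Alice's word is at least $1/2$. Hence $\alpha_j\ge1/2$, and symmetrically $\beta_j\ge1/2$.

**Interval 2: Alice is sure and Bob is open.** Let $a^{(j)}$ be Bob's sequence after frame $j$. Consider $j$ such that $j$ and $j+1$ lie in this interval and $a^{(j-1)},a^{(j)},a^{(j+1)}$ share their first $h+1$ terms. This excludes at most $2M^{h+1}+1$ indices. Put $a=a^{(j-1)}$, so that Bob sent $W(a)$ in frame $j$.

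We claim that $W(\mathsf Sa)$ fits what Bob received in frame $j+1$. By (5), his view after that frame has an open neighbor $\sigma'$ with $a(\sigma')=\mathsf Sa^{(j+1)}$. Its truncation $\sigma''$ is an open neighbor of his view after frame $j$. By (5) and monotonicity,
$$\mathsf Sa^{(j)}\le a(\sigma'')\le a(\sigma')=\mathsf Sa^{(j+1)}.$$
Both ends share their first $h$ terms with $\mathsf Sa$, so $a(\sigma'')$ does too. Thus $\sigma''$ sends $W(\mathsf Sa)$ in frame $j+1$, which proves the claim.

Now consider Alice's actual word in frame $j+1$. The word $W(a)$ fits her frame $j$.

- If a request word also fits, then $\beta_j\ge1/2$. She sends a table word, so the claim gives $\alpha_{j+1}\ge1/2$.
- Otherwise she sends $-W(\mathsf Sa')$, where $\mathrm d(W(a),W(a'))\le\beta_j$. The claim and (4) give $\alpha_{j+1}\ge1-\beta_j-1/(2h)$, and (3) gives $\alpha_{j+1}\ge1/2$.

In both cases,
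$$\alpha_{j+1}\ge\tfrac12,\qquad\alpha_{j+1}+\beta_j\ge1-\tfrac1{2h}.$$

**Interval 3: Bob is waiting.** Let this interval begin at $j_0$. Fix a neighbor of Bob's final view whose input differs from Alice's, and call its history the *rival*. Alice and the rival are both sure after frame $j_0$. Bob sends request words from frame $j_0+1$ on, so both send table words from frame $j_0+2$ on.

Their tables initially disagree on half of the cells. We claim that every flip, by either of them, creates a new disagreement.

Bob sends only chain words and request words, and his actual word fits what either of them receives. So a flip can only answer his actual request. Suppose a nonempty request is sent in frame $j+1$. Then $j\ge j_0+2$. Its cells were heard in frame $j$, so the two tables sent in that frame agree on them. These cells were not in the request of frame $j$, so they have not been flipped since. Finally, the two inputs differ, so Alice and the rival are assigned different cells. This proves the claim.

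Hence Alice flips at most $2^h$ times, and $\alpha_j\ge1/2$ for all $j\ge j_0+2$. Let $j_0+2\le j\le J-2$.

- If the request of frame $j+1$ is empty, fewer than $2M$ cells were heard in frame $j$. So $\alpha_j\ge1-2M/2^h$.
- If it is nonempty and $\beta_{j+1}<1/2$, no other request word and no chain word fits. So Alice flips.

Therefore, for all but $2^h+4$ indices of this interval,
$$\alpha_j\ge\tfrac12,\qquad\alpha_j+\beta_{j+1}\ge1-2M/2^h.$$

**Conclusion.** Choose $h$ so that $1/(2h)$ and $2M/2^h$ are at most $\epsilon/2$. Put $C=2M^{h+1}+2^h+5$, and choose $J\ge2C/\epsilon$. The bounds above use each $\alpha_j$ and each $\beta_j$ for at most one index. Summing them gives
$$J\alpha\ge\frac{J-C}2,\qquad J(\alpha+\beta)\ge(J-C)\Big(1-\frac\epsilon2\Big),$$
which implies (2). $\square$

## Appendix B. Dropping Link Resilience

For $\delta\in(0,1]$, put $c_e^\delta=\min\{1/\delta,(c_e-\delta)_+\}$. Let $\gamma^\delta$ be obtained from $c^\delta$ by the table in Section V. Then $\gamma^\delta$ is finite and increases to $\gamma$ as $\delta\to0$.

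**Lemma 1.** *For each mode and each $\delta$ there are $k,Q\ge1/\delta$ with the following property. For every block and every link $e=(u,w)$ between normal agents, there is $g_e\in[0,1]$, determined by the drops between $u$ and $w$ in that block, such that*
$$-\lambda g_e\le\hat z-z\le(1-\lambda)g_e\tag{6}$$
*for every test, and*
$$\mathbb E\big[e^{k\gamma_e^\delta g_e}\mid\text{earlier drops}\big]\le e^{\delta k}.\tag{7}$$

*Proof.* Let $K$ satisfy the first part of Assumption 1 for all the exponents $c_e^\delta$.

*Unary.* Take $Q=k$, and let $kg_e$ be the length of the longest outage of $e$ within the block. Rounds $kz^-+1,\dots,kz^+$ of the block were all dropped, and $z^-\le z\le z^+$. This gives (6). Summing over the possible outages bounds the expectation in (7) by $1+Kk^2$, which suffices for large $k$.

*Exchange.* Take $Q=\lceil1/\delta\rceil$, which fixes $M$. Apply Theorem 1 with $\epsilon=\delta^2/2$, and let $n$ be the number of slots. A slot is erased when all its $k/n$ copies are dropped. Put $g_e=1$ if (2) holds with $u$ as Alice, and $g_e=0$ otherwise. Then (6) follows from Theorem 1, whatever the messages are.

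Write $c=c^\delta_{uw}$ and $c'=c^\delta_{wu}$. Under (2),
$$c\alpha+c'\beta\ge\min\{c,(c+c')/2\}-\epsilon c\ge\gamma_e^\delta-\delta/2.$$
For $c'\ge c$ this is immediate. For $c'<c$, write the left side as $(c-c')\alpha+c'(\alpha+\beta)$.

By Assumption 1, a given pattern of erased slots has conditional probability at most $K^{2n}e^{-k(c\alpha+c'\beta)}$. There are $2^{2n}$ patterns. So the expectation in (7) is at most $1+(2K)^{2n}e^{\delta k/2}$, which suffices when $k$ is a large multiple of $n$.

*Block code.* Take the same $Q$, and again let $n$ be the number of slots. Distinct messages differ in a fraction $1-2^{-b}$ of the slots. Put $g_e=1$ if at least this fraction is erased, and $g_e=0$ otherwise. Then (6) holds. The same count bounds the expectation in (7) by $1+(2K)^n$. $\square$

### Proof of Theorem 2

All agents and links in the flow lie outside $X$, so Lemma 1 applies to them.

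**Innovations.** By the definition of $\varphi_i$,
$$\mathbb E_\theta\,e^{\lambda Y_i}=\mathbb E_{\theta'}\,e^{-(1-\lambda)Y_i}=e^{-k\varphi_i(\lambda)}.$$
Let $f_i>0$, and let $\tilde\xi_i$ be the innovation before clipping. Then
$$\frac{k\varphi_i\tilde\xi_i}{1-\lambda}=k\varphi_i+\lambda Y_i,\qquad\frac{k\varphi_i(1-\tilde\xi_i)}{\lambda}=k\varphi_i-(1-\lambda)Y_i.$$
Also $\xi_i\le\max\{0,\tilde\xi_i\}$, $1-\xi_i\le\max\{0,1-\tilde\xi_i\}$ and $f_i\le\varphi_i$. Hence
$$\mathbb E_\theta\,e^{kf_i\xi_i/(1-\lambda)}\le2,\qquad\mathbb E_{\theta'}\,e^{kf_i(1-\xi_i)/\lambda}\le2.\tag{8}$$

**Consensus.** Fix a signal block $r$ and omit it from the notation. Multiply the update of agent $w$ by $H_w$ and sum over $w$. Flow conservation gives $H_u=\sum_wf_{uw}$ for $u\ne v$, and no flow leaves $v$. Therefore
$$H_vz_v=\sum_if_i\xi_i+\sum_{u,w}f_{uw}(\hat z_{uw}-z_u)+R,$$
where $R$ collects the rounding errors. The flow is acyclic, so $H_w\le H_v=\sum_if_i$ and $|R|\le NH_v/Q$.

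Let $\Delta=kH_v(z_v-(1-\lambda))$ be the increment of the score. By (6),
$$\frac{\Delta}{1-\lambda}\le-kH_v+\sum_i\frac{kf_i\xi_i}{1-\lambda}+\sum_ekf_eg_e+\frac{kNH_v}{Q(1-\lambda)},\tag{9}$$
$$-\frac{\Delta}{\lambda}\le-kH_v+\sum_i\frac{kf_i(1-\xi_i)}{\lambda}+\sum_ekf_eg_e+\frac{kNH_v}{Q\lambda}.\tag{10}$$
Here $g_e$ refers to the block in which the relevant opinion crosses $e$.

**Error probability.** Sum (9) or (10) over the blocks scored by round $t$, exponentiate, and take expectations. On the right side, the terms of different agents and of different unordered pairs of neighbors are independent.

An acyclic flow uses at most one direction between two neighbors. So each pair contributes at most one term per block, and (7) can be applied block after block, using $f_e\le\gamma_e^\delta$. With (8), this gives
$$\max\big\{\mathbb E_\theta\,e^{S/(1-\lambda)},\ \mathbb E_{\theta'}\,e^{-S/\lambda}\big\}\le\prod_{\text{scored blocks}}e^{-k(H_v-\eta_\delta)},\tag{11}$$
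where each factor uses the parameters of its own stage, and
$$\eta_\delta=|\mathcal E|\delta+\frac{N\log2}k+\frac{NH_v}{Q\min\{\lambda,1-\lambda\}}.$$
As $\delta\to0$, the max-flow min-cut theorem gives $H_v\to\Lambda_T(\gamma)$, and $\eta_\delta\to0$.

Let $k_q$ be the block length of stage $q$. Let this stage last a whole number of blocks and at least $q(k_q+k_{q+1})$ rounds. At most $(N+1)k_q$ of its elapsed rounds are unscored at any time. So the blocks scored by round $t$ cover $t-o(t)$ rounds, and (11) is at most $e^{-t\Lambda_T(\gamma)+o(t)}$. Markov's inequality bounds both $\mathbb P_\theta(S\ge0)$ and $\mathbb P_{\theta'}(S<0)$ by this quantity. $\square$

## Appendix C. Byzantine Resilience

### A. Proof of Theorem 3

Two candidates with different hypotheses are compared by one common test, so they cannot both win. Let $\mathcal A$ be the actual set of Byzantine agents. Agent $v$ is then correct whenever $(\theta^*,\mathcal A)$ wins.

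Each test that this candidate must pass involves $\theta^*$ and has $X\supseteq\mathcal A$. By Theorem 2, it fails with probability at most $e^{-tE_v(\gamma)+o(t)}$. A union bound over the finitely many tests completes the proof. $\square$

### B. Proof of Theorem 4

Fix a test $T=(v,\theta,\theta',X)$. We show that $P_v(t)\ge e^{-t\Lambda_T(c)-o(t)}$. A single cut does not suffice, because different cuts may favor different values of $\lambda$. We use a cut that shrinks toward $v$ over time.

**A moving cut.** Consider the sets $U$ for which the bracket in (1) is finite. They include $\mathcal V\setminus X$. The bracket is concave and continuous in $\lambda$. By the minimax theorem, there is a random such $U$ whose expected bracket is at most $\Lambda_T(c)$ for every $\lambda$.

Put $\tau_i=\mathbb P(i\in U)$. Then $\tau_v=1$, and $\tau_i=0$ on $X$. Since $(\tau_w-\tau_u)_+\le\mathbb P(u\notin U,\ w\in U)$,
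$$\max_\lambda\sum_i\tau_i\varphi_i(\lambda)+\sum_{u,w\notin X}c_{uw}(\tau_w-\tau_u)_+\le\Lambda_T(c),\tag{12}$$
with the convention $\infty\cdot0=0$.

Let $t_i=\lfloor\tau_it\rfloor$. Call the first $t_i$ signals of agent $i$ *early* and the others *late*. Let $\Omega$ be the event that each link $(u,w)$ of $G-X$ drops its packets in all rounds $r$ with $t_u<r\le t_w$. By Assumption 1,
$$\mathbb P(\Omega)\ge\exp\Big(-t\sum_{u,w\notin X}c_{uw}(\tau_w-\tau_u)_+-o(t)\Big).\tag{13}$$

**Two executions.** Partition $X$ into sets $\mathcal A$ and $\mathcal A'$ of size at most $F$. Define two executions, round by round, with the same drops, coins and early signals.

- In the first, the late signals are drawn under $\theta$. The agents in $\mathcal A$ are Byzantine and send what they send in the second execution.
- In the second, the late signals are drawn independently under $\theta'$. The agents in $\mathcal A'$ are Byzantine and send what they send in the first execution.

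If the early signals are drawn under $\theta$, the first execution is a legitimate attack with $\theta^*=\theta$. Indeed, the adversary can simulate the second execution from the past and its own samples. The symmetric statement holds for $\theta'$.

On $\Omega$, each $w\notin X$ has the same history in both executions through round $t_w$. To see this by induction, consider a packet from $u$ to $w$ in a round $r\le t_w$.

- If $u\in X$, the packet is the same in both executions by construction.
- If $u\notin X$ and $r\le t_u$, it is the same by the induction hypothesis, since the signal of $u$ in round $r$ is early.
- Otherwise it is dropped.

Acknowledgments reveal only the drops, which are common to both executions. Since $t_v=t$, agent $v$ makes the same decision in both.

Let $\mu$ and $\mu'$ be the densities of the early signals under $\theta$ and $\theta'$. All the remaining randomness is independent of these signals and has a law that does not depend on the hypothesis. Conditioning on it gives
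$$2P_v(t)\ge\mathbb P(\Omega)\int\min\{\mu,\mu'\}.\tag{14}$$

**The early signals.** We finish with Chernoff's standard tilting argument. Let $\lambda\in(0,1)$ maximize $\Phi(\lambda)=\sum_it_i\varphi_i(\lambda)$. Put
$$\nu=e^{\Phi(\lambda)}\mu^{1-\lambda}\mu'^{\lambda},\qquad Y=\log(\mu'/\mu).$$
Under the product density $\nu$, the variable $Y$ has mean $-\Phi'(\lambda)=0$ and variance at most $NtL^2$. Also $\min\{\mu,\mu'\}\ge\nu\,e^{-\Phi(\lambda)-|Y|}$. By Jensen's inequality,
$$\int\min\{\mu,\mu'\}\ge\exp\big(-\Phi(\lambda)-L\sqrt{Nt}\big).$$
Combining this with (12), (13) and (14) gives $P_v(t)\ge e^{-t\Lambda_T(c)-o(t)}$. Taking $T$ to be a test at $v$ of smallest value proves the theorem. $\square$
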